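# A Short Proof That Infinite ReLU Features Fix Asymptotic Overconfidence

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian ReLU classifier can stay confident arbitrarily far from its training data. Kristiadi, Hein, and Hennig showed that adding a Gaussian process with cubic variance to the logits repairs this: along every ray, each of the $C$ class probabilities tends to $1/C$. Their proof follows the ray into an outer linear region of the network and computes the parameter Jacobian there. We show that neither step is needed. An upper bound on the mean and a lower bound on the variance, both read off from the definitions, prove the full theorem in a few lines. The same bounds give convergence that is uniform over directions, at an optimal rate. They also extend the guarantee to the exact predictive distribution and, for the multi-layer variant of the method, to arbitrary hidden layers.

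## 1 Introduction

ReLU classifiers are typically overconfident on inputs $\alpha x_*$ with large $\alpha$ [1]. Turning such a classifier into a Bayesian neural network (BNN) with a Gaussian posterior limits this effect, but need not bring the confidence down to the uniform level [2]. Kristiadi, Hein, and Hennig [3] closed the gap with the *ReLU-GP residual* (RGPR), which adds to each logit a Gaussian process (GP) built from infinitely many ReLU features. Their main theorem says that the resulting prediction becomes uniform as $\alpha\to\infty$. They also identified the mechanism: the mean of a logit grows like $\alpha$, while its standard deviation grows like $\alpha^{3/2}$.

The work in their proof goes into determining these orders of growth from the geometry of the network. We observe that only one side of each estimate matters, and that this side requires no geometry. The mean needs an upper bound, which can be passed from layer to layer. The variance needs a lower bound, so the BNN's own variance can be discarded because it is nonnegative. This removes the only term that contains the Jacobian.

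Our contribution is the resulting proof. It (i) establishes the theorem of [3] with no additional hypothesis, (ii) invokes no earlier result about ReLU networks and differentiates nothing, and (iii) gives an explicit bound that is independent of the direction and of the posterior covariance. We then record two extensions, neither of which is used for the theorem.

## 2 Background

**Notation.** We write $\|x\|:=\max_i|x_i|$ for vectors and $\|W\|:=\max_i\sum_j|W_{ij}|$ for matrices, so that $\|Wx\|\le\|W\|\|x\|$. For $z\in\mathbb R^C$, we set $\mathrm{softmax}(z)_c:=e^{z_c}/\sum_{i=1}^C e^{z_i}$.

### 2.1 Bayesian ReLU Networks

A ***ReLU network*** with parameters $\theta\in\mathbb R^D$ is a composition
$$f_\theta=g_L\circ\dots\circ g_1:\mathbb R^N\to\mathbb R^C$$
of piecewise-affine layers, the last of which is affine. By piecewise-affine we only mean that the layer agrees, at each point, with one of finitely many affine maps, called its ***pieces***. For instance, the pieces of $u\mapsto\mathrm{ReLU}(Wu+b)$ are obtained by setting rows of $(W,b)$ to zero. Convolutions, other piecewise-affine activations, and max or average pooling all qualify. So do skip connections, since a layer may carry earlier units along as extra coordinates.

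Given data $\mathcal D$, a BNN has an approximate posterior $\mathcal N(\mu,\Sigma)$ over $\theta$. ***Linearization*** at $\mu$ makes the logits Gaussian, with mean $f_\mu(x)$ and covariance $J(x)^\top\Sigma J(x)$. Here $J(x)\in\mathbb R^{D\times C}$ is the Jacobian with respect to $\theta$, and we denote its columns by $j_c(x)$. Where the derivative does not exist, any convention for $J(x)$ is allowed.

### 2.2 The ReLU-GP Residual

Fix $\sigma>0$. For $s,t\in\mathbb R$ with $st>0$, put $u:=\min(|s|,|t|)$ and
$$k^1(s,t):=\sigma^2\Big(\tfrac13u^3-\tfrac12u^2(|s|+|t|)+u\,|s||t|\Big).$$
For $st\le0$, put $k^1(s,t):=0$. This is the cubic spline kernel [4] on each half-line. The ***double-sided cubic spline kernel*** of [3] is $k(x,x'):=\frac1N\sum_{i=1}^Nk^1(x_i,x_i')$. When $s=t$, the last two terms of $k^1$ cancel, and so
$$k(x,x)=\frac{\sigma^2}{3N}\sum_{i=1}^N|x_i|^3. \tag{1}$$

***RGPR*** adds an independent $\mathcal{GP}(0,k)$ to each logit of a pre-trained BNN. Under linearization, the extended logits are
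$$\widetilde f(x)\sim\mathcal N\big(f_\mu(x),\;J(x)^\top\Sigma J(x)+k(x,x)I\big).$$
The ***generalized probit approximation*** [5, 6] turns this Gaussian into the prediction $p(y=c\mid x,\widetilde f,\mathcal D):=\mathrm{softmax}(z(x))_c$, where
$$z_c(x):=\frac{f_\mu(x)_c}{\sqrt{1+\frac\pi8v_c(x)}},\qquad v_c(x):=j_c(x)^\top\Sigma\,j_c(x)+k(x,x). \tag{2}$$
This is the predictive distribution in the main theorem of [3].

### 2.3 The Argument via Linear Regions

For comparison, the proof in [3] has four steps.

1. The input space is divided into finitely many polytopes on which the network is affine [7].
2. By [1, Lemma 3.1], every ray eventually stays in one of them.
3. The affine coefficients on that polytope are differentiated with respect to $\theta$. This shows that the BNN's variance is quadratic in $\alpha$, and yields a lemma stating that $v_c(\alpha x_*)\in\Theta(\alpha^3)$.
4. Each difference $z_i-z_c$ is expanded in those coefficients and estimated term by term.

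The proof below uses none of these steps.

## 3 Uniform Confidence without Linear Regions

We first state the main result and then turn to its extensions. Appendix A contains the complete proofs.

### 3.1 A Direct Bound on the Logits

The last assertion of the following theorem is the main theorem of [3].

**Theorem 1 (Uniform Confidence in All Directions).** *Consider any $C$-class ReLU network $f$ with any Gaussian posterior $\mathcal N(\mu,\Sigma)$, and its RGPR prediction (2). There is a constant $B$, independent of $\Sigma$, such that*
$$\|z(x)\|\le\frac{B}{\sqrt{\|x\|}}\qquad\text{whenever }\|x\|\ge1.$$
*Hence every class probability tends to $1/C$ as $\|x\|\to\infty$. In particular, for all $x_*\neq0$ and $c\in\{1,\dots,C\}$,*
$$\lim_{\alpha\to\infty}p(y=c\mid\alpha x_*,\widetilde f,\mathcal D)=\frac1C.$$

The proof bounds the two parts of the fraction in (2) separately. Each layer enlarges a norm bound by at most a constant factor, so the numerator is $O(\|x\|)$. The largest summand of (1) alone makes the denominator at least a constant times $\|x\|^{3/2}$. Since we never ask which units are active, rays that run along kinks of the network need no special treatment.

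The theorem also gives a guarantee at finite distance. Inserting its bound into the softmax, we get for $\|x\|\ge1$
$$\frac1C\,e^{-2B/\sqrt{\|x\|}}\;\le\;p(y=c\mid x,\widetilde f,\mathcal D)\;\le\;\frac1C\,e^{2B/\sqrt{\|x\|}}.$$
The rate $\|x\|^{-1/2}$ cannot be improved in general. Take $N=1$, $C=2$, and $f_\theta(x)=(\theta\,\mathrm{ReLU}(x),0)$ with $\theta\sim\mathcal N(1,1)$. Then $z_2=0$, and as $x\to+\infty$,
$$z_1(x)=\frac{x}{\sqrt{1+\frac\pi8\left(x^2+\sigma^2x^3/3\right)}}\sim\sqrt{\frac{24}{\pi\sigma^2x}}.$$
The probability of the first class therefore exceeds $1/2$ by $(1+o(1))\,z_1(x)/4$.

### 3.2 Extending the Bound to Arbitrary Hidden Layers

The experiments of [3] use a variant of RGPR that also places the kernel on the hidden representations of $f_\mu$. Let $h^{(l)}(x)\in\mathbb R^{N_l}$ be the output of layer $l$, standardized by a fixed invertible affine map (possibly the identity). Layer $0$ is the input. The variant replaces $k(x,x)$ by
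$$\bar k(x):=\sum_{l=0}^{L-1}\frac{\sigma_l^2}{3N_l}\sum_{i=1}^{N_l}\big|h_i^{(l)}(x)\big|^3. \tag{3}$$
Now the mean and the variance can be compared directly at the last hidden layer, so the form of the earlier layers is irrelevant.

**Proposition 2 (Arbitrary Hidden Layers).** *Let $f_\mu=g_L\circ\dots\circ g_1$, where $g_L$ is affine and $g_1,\dots,g_{L-1}$ are arbitrary maps. Assume $\sigma_0,\sigma_{L-1}>0$, and define $z(x)$ as in (2) using any variances $v_c(x)\ge\bar k(x)$. Then $\mathrm{softmax}(z(x))_c\to1/C$ as $\|x\|\to\infty$, for every class $c$.*

### 3.3 Removing the Approximations

In practice, RGPR predictions are computed by sampling the weights and the GP and averaging the softmax outputs [3]. Our two bounds also control the expectation that this procedure estimates. Thus the limit $1/C$ does not depend on linearization, on the probit approximation, or on the posterior being Gaussian.

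**Proposition 3 (Exact Predictive Distribution).** *Let $f_\theta$ be a ReLU network that depends measurably on $\theta$. Let $\theta$ have any distribution, and let $\varepsilon\sim\mathcal N(0,I_C)$ be independent of it. Then, for every class $c$,*
$$\lim_{\|x\|\to\infty}\mathbb E\Big[\mathrm{softmax}\big(f_\theta(x)+\sqrt{k(x,x)}\,\varepsilon\big)_c\Big]=\frac1C.$$

This statement concerns the expectation. An average over a fixed number of samples retains its Monte Carlo error in the limit.

## 4 Related work

The closest work is that of Kristiadi et al. [3], to whom the model, the limit along rays, and the comparison of $\alpha$ with $\alpha^{3/2}$ are due. They also give a brief sketch for two classes, which starts from a formula on an outer linear region and invokes their variance lemma. We know of no earlier proof of their theorem that avoids these ingredients. Outer linear regions entered this subject through Hein et al. [1], and they underlie several other asymptotic guarantees [2, 8, 9]. For BNNs without RGPR, the individual probit logits are bounded by constants in [2, 10]. Those constants involve the smallest eigenvalue of the posterior covariance, which plays no role here.

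Uniform far-away confidence is also known for other models. Meinke and Hein [11] obtain it in all directions and for any base classifier by using Gaussian mixture densities, and Bui and Liu [12] scale the logits by a feature-space density. Neither result covers the prediction (2).

The tools we use are standard. Bounding a network by a product of layer norms is familiar from, for example, Szegedy et al. [13]. Proposition 2 borrows an idea from Rashid et al. [9], who dominate affine logits by a superlinear function of an arbitrary embedding, in their case the logit of an extra class. The symmetry argument in Proposition 3 is folklore, and appears for Gaussian-perturbed logits in, for example, Dufour et al. [14].

## 5 Conclusion

The uniform asymptotic confidence of RGPR follows from two inequalities: the logit means grow at most linearly, and their variances grow at least cubically. Both hold everywhere outside a cube, so there is no need to locate a ray among the linear regions or to compute the BNN's variance. The shorter argument also gives more, since it treats all directions at once and comes with an optimal rate.

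## Appendix A: Proofs

**Proof of Theorem 1.** Let $r:=\|x\|\ge1$.

*The mean.* For each layer $g_l$ of $f_\mu$, choose $a_l\ge1$ such that $\|W\|+\|b\|\le a_l$ for each of its finitely many pieces $u\mapsto Wu+b$. If $t\ge1$ and $\|u\|\le t$, then $\|g_l(u)\|\le a_lt$, and again $a_lt\ge1$. Starting from $t=r$ and passing through the layers gives
$$\|f_\mu(x)\|\le Ar,\qquad A:=a_1\cdots a_L. \tag{4}$$

*The variance.* Since $\Sigma$ is positive semidefinite and some coordinate satisfies $|x_i|=r$, equations (1) and (2) give
$$v_c(x)\ge k(x,x)\ge\frac{\sigma^2r^3}{3N}. \tag{5}$$

*Their ratio.* For every class $c$, therefore,
$$|z_c(x)|\le\frac{Ar}{\sqrt{\pi\sigma^2r^3/(24N)}}=\frac{B}{\sqrt r},\qquad B:=\frac A\sigma\sqrt{\frac{24N}{\pi}}.$$
So $z(x)\to0$ as $\|x\|\to\infty$, and by continuity $\mathrm{softmax}(z(x))_c\to\mathrm{softmax}(0)_c=1/C$. Finally, if $x_*\ne0$, then $\|\alpha x_*\|\to\infty$ as $\alpha\to\infty$. ∎

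**Proof of Proposition 2.** Let $r:=\max\big(\|h^{(0)}(x)\|,\|h^{(L-1)}(x)\|\big)$. The standardizations are invertible affine maps. Hence $r\to\infty$ as $\|x\|\to\infty$, and $f_\mu(x)=Wh^{(L-1)}(x)+b$ for some fixed $W$ and $b$. For $r\ge1$, this identity and (3) give
$$\|f_\mu(x)\|\le(\|W\|+\|b\|)\,r,\qquad v_c(x)\ge\min\Big(\frac{\sigma_0^2}{3N_0},\frac{\sigma_{L-1}^2}{3N_{L-1}}\Big)\,r^3.$$
Thus $z_c(x)=O(r^{-1/2})\to0$ for every $c$, and the claim follows from the continuity of the softmax. ∎

**Proof of Proposition 3.** Take any sequence with $\|x_n\|\to\infty$, and put $s_n:=\sqrt{k(x_n,x_n)}$. The bound (4) holds for each fixed $\theta$ in place of $\mu$, with $A$ depending on $\theta$. Together with the second inequality in (5), it shows that $s_n\to\infty$ and $f_\theta(x_n)/s_n\to0$.

Almost surely, $\varepsilon$ has a unique largest coordinate, whose index we call $c^\star$. For each $i\ne c^\star$, coordinate $c^\star$ of $f_\theta(x_n)+s_n\varepsilon$ then exceeds coordinate $i$ by
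$$s_n\big(\varepsilon_{c^\star}-\varepsilon_i+o(1)\big)\longrightarrow\infty.$$
So the $c$-th softmax output converges almost surely to the indicator of $\{c^\star=c\}$. By bounded convergence, its expectation tends to $\mathbb P(c^\star=c)$. This probability is $1/C$ because the coordinates of $\varepsilon$ are exchangeable. ∎
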